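\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\bullet}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\CG}{\mathcal{C}(G)}

\title{The Price of Partial Dependence in Stochastic Network Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When arrival and service processes are only partially independent, the stochastic network calculus resorts to H\"older's inequality, and the decay rates of its bounds drop. We ask how much of this loss can be avoided if the law of each process and a dependency graph $G$ are known. We consider Markov-modulated processes with positive transition probabilities and light-tailed increments. For every $G$, we construct a single stationary and ergodic coupling that, among all couplings respecting $G$, minimizes the backlog decay rate in all stable feedforward networks with static priorities at once. In stable tree networks, we use it to show that the worst-case decay rates of the pay multiplexing only once (PMOO) sample-path bound are exactly those given by H\"older's inequality, with reciprocal exponents ranging over the stable set polytope of $G$. These are the worst-case rates of the true backlog and delay if the cross-traffic alone never overloads a server, and of the total backlog in sink trees. For identically distributed flows at one constant-rate server and a connected vertex-transitive $G$, the backlog decay rate of Bouillard, Nikolaus and Schmitt can thus be improved by a factor equal to the stability number of $G$, and no further. If the increments take finitely many values, then for any prescribed $\kappa$ the coupling can be chosen so that the processes are exactly independent when each is observed in at most $\kappa$ slots. In that case, knowing that all cross-correlations up to a given order vanish improves none of these rates.
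\end{abstract}

\section{Introduction}
\label{sec:intro}

The stochastic network calculus (SNC) derives tail bounds for backlogs and end-to-end delays from the moment-generating functions (MGFs) of arrival and service processes \cite{Chang00, Fidler06}. For independent processes, these MGFs factorize. Otherwise, the usual tool is H\"older's inequality (HI). It evaluates each MGF at a multiple of the argument of interest, and thereby lowers the exponential decay rate of the resulting bound.

Bouillard, Nikolaus and Schmitt \cite{BNS} showed that the pay multiplexing only once (PMOO) principle makes HI unnecessary in tree networks with independent inputs. They also treat partially dependent inputs, which they describe by a \textit{dependency graph} $G$, and apply HI once within each connected component. This leaves room for improvement, since a ring of flows in which only neighbours are dependent is charged as much as a family of arbitrarily dependent flows. How much room there is cannot be seen from upper bounds. One may hope to recover much of the loss by a better inequality than HI, by using the exact laws of the processes, or by verifying that they are jointly stationary and uncorrelated.

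Previous work offers several ways around HI, at the cost of more information. Copulas \cite{DWS15} and negative dependence \cite{NSC19} have been used in the SNC, and the martingale refinement of PMOO in \cite{Bou22} assumes independence. Exact decay rates are known for specified joint laws, for instance tandems with dependent service times \cite{Lelarge} and, under technical conditions, acyclic networks with correlated Gaussian inputs \cite{ZM20}. Outside queueing, Janson \cite{Janson04} exploits a dependency graph by fractionally covering it with stable sets, and Pelekis, Ramon and Wang \cite{PRW15} state the corresponding H\"older-type inequality. Finner's inequality \cite{Finner92} allows smaller exponents when all dependence stems from shared independent causes, but an example on the 5-cycle in \cite{PRW15} shows that it does not extend to dependency graphs. We are not aware of a published matching lower bound for queues fed by processes with prescribed laws and a prescribed dependency graph.

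The goal of this paper is to provide such a bound. The difficulty is that one joint law has to align the rare events of the processes on all time scales, while keeping every marginal law and every independence required by $G$. For Markov-modulated processes with positive transition probabilities and light-tailed increments, our contributions are the following.
\begin{itemize}
\item We construct a stationary and ergodic coupling that gives every set of trajectories at least the probability it has under any other coupling respecting $G$, up to errors that are negligible on the large-deviations scale (Theorem~\ref{th:universal}). If the increments take finitely many values, it can be made indistinguishable from independence on any prescribed number of slots.
\item For stable tree networks, we determine the worst-case decay rates of the PMOO sample-path bound for every $G$ (Theorem~\ref{th:tree}). They are obtained from the formulas of \cite{BNS} by enlarging the set of H\"older exponents as Janson's method suggests. They are the true worst-case rates if the cross-traffic alone never overloads a server, and for the total backlog of sink trees.
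\item For identically distributed flows at one constant-rate server, we quantify the possible improvement over \cite{BNS}, and show that the best decay rate is NP-hard to approximate (Corollaries~\ref{cor:single} and~\ref{cor:hard}).
\item We show that the same coupling minimizes the backlog decay rate in every stable feedforward network with static priorities (Theorem~\ref{th:ff}).
\end{itemize}

\section{MGF-based Network Calculus and Dependency Graphs}
\label{sec:framework}

In this section, we describe the processes in Subsection~\ref{sec:sources}, their dependence in Subsection~\ref{sec:graphs}, and the networks in Subsection~\ref{sec:networks}. Time is discrete and data is fluid.

\subsection{Sources}
\label{sec:sources}
Let $H$ be a set of $N$ \textit{sources}, each of which is an arrival or a service process. Source $h$ has the increment $v_{h,t}\geq 0$ in slot $t\in\Z$, and $V_h(s,t)=\sum_{u=s+1}^t v_{h,u}$. We use two hypotheses.
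\begin{itemize}
\item[$(H_1)$] Each source $h$ is modulated by a stationary finite-state Markov chain $Y_h$ whose transition probabilities are all at least $\delta>0$. Given $Y_h$, the increments are independent, and the law of $v_{h,t}$ depends only on $h$ and $Y_{h,t}$.
\item[$(H_2)$] In each state, the set of real arguments at which the MGF of the increment is finite is open. In particular, it contains a neighbourhood of $0$.
\end{itemize}
This covers constant-rate servers and the three traffic classes evaluated in \cite{BNS}: i.i.d.\ exponential increments, i.i.d.\ Weibull increments of shape 2, and Markov-modulated On-Off (MMOO) traffic. A source is \textit{finite} if its increments take finitely many values. By including the increment in the state and decreasing $\delta$, we then assume that $v_{h,t}$ is a function of $Y_{h,t}$.

Let $X_h=V_h$ for an arrival process and $X_h=-V_h$ for a service process, and set
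\[
\Lambda_h(\theta)=\lim_{t\to\infty}\frac1t\ln\E[e^{\theta X_h(0,t)}],\qquad
\Lambda_h^*(a)=\sup_{\theta\in\R}\,(\theta a-\Lambda_h(\theta)).
\]
We recall some standard consequences of $(H_1)$ and $(H_2)$, see \cite[Chapter~7]{Chang00}. The function $\Lambda_h$ is the logarithm of a Perron root. It is convex, finite and analytic on an open interval around $0$, and tends to infinity at any finite end of this interval. Hence $\Lambda_h(\theta)=\sup_a(\theta a-\Lambda_h^*(a))$. The function $\Lambda^*_h$ is non-negative and vanishes at the mean increment $\Lambda_h'(0)$. Whenever $\Lambda_h(\theta)<\infty$,
\begin{equation}
\label{eq:sigmarho}
\E[e^{\theta X_h(s,t)}]\leq C_h(\theta)\,e^{\Lambda_h(\theta)(t-s)}
\end{equation}
for some constant $C_h(\theta)$. This is a $(\sigma,\rho)$-constraint, with $\rho_h(\theta)=\Lambda_h(\theta)/\theta$ for arrivals and $\rho_h(\theta)=-\Lambda_h(\theta)/\theta$ for service. Finally, the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ98} gives, for all $a\in\R$ and $\eta>0$,
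\begin{equation}
\label{eq:ge}
\liminf_{t\to\infty}\frac1t\ln\p(|X_h(0,t)-at|<\eta t)\geq-\Lambda_h^*(a).
\end{equation}

\subsection{Dependency graphs}
\label{sec:graphs}
A \textit{coupling} is a joint law of the $N$ sequences of increments under which each sequence has its given law. Let $G$ be a graph with vertex set $H$.

\begin{definition}
A coupling belongs to $\CG$ if each source is independent of the family of all other sources not adjacent to it. It is a \textit{strong} $G$-coupling if any two disjoint families of sources with no edge between them are independent.
\end{definition}

The first notion is the one of \cite{BNS}, and the second implies it. Our performance bounds hold for all of $\CG$, without joint stationarity, whereas our construction yields a strong $G$-coupling. The results therefore hold under either notion.

A set $I\subseteq H$ is \textit{stable} if it contains no edge. Under a coupling in $\CG$, the sources of a stable set are mutually independent. So, if $E_h$ is an event of source $h$ with probability $w_h$, then
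\begin{equation}
\label{eq:frechet}
\p\Big(\bigcap_{h\in H}E_h\Big)\leq M_G(w):=\min_{I\text{ stable}}\ \prod_{h\in I}w_h.
\end{equation}
The \textit{stable set polytope} $\STAB(G)$ is the convex hull of the indicator vectors $\mathbf 1_I$ of the stable sets. The next lemma is the weighted form of the argument in \cite{Janson04, PRW15}.

\begin{lemma}[H\"older's inequality on a dependency graph]
\label{lem:holder}
Let $x\in\STAB(G)$ have positive entries, and let $F_h$ be a real random variable determined by source $h$. Under every coupling in $\CG$,
\[
\E[e^{\sum_h F_h}]\leq\prod_{h\in H}\E[e^{F_h/x_h}]^{x_h}.
\]
\end{lemma}
\begin{proof}
Write $x$ as a convex combination $\sum_I\mu_I\mathbf 1_I$. Then $\sum_hF_h=\sum_I\mu_I\sum_{h\in I}F_h/x_h$. Apply HI with the exponents $1/\mu_I$, and then independence within each $I$.
\end{proof}

Lemma~4 of \cite{BNS} is the case where the $x_h$ sum to 1 on each connected component. Such an $x$ lies in $\STAB(G)$, as one sees by drawing one vertex from each component with these probabilities.

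\subsection{Networks and decay rates}
\label{sec:networks}
A feedforward network has servers $1,\ldots,n$ in topological order, with service processes $S_j$, and flows $1,\ldots,m$, with arrival processes $A_i$. These $N=n+m$ processes are the sources. Flow $i$ follows the path $\pi_i=\langle\pi_i(1),\ldots,\pi_i(\ell_i)\rangle$, and $i\in j$ means that it crosses server $j$. We set $H_j=\{S_j\}\cup\{A_i\mid i\in j\}$. The network is empty at time 0, and data may cross several servers within one slot.

All servers are \textit{work-conserving}: if a server is non-empty at the end of a slot, it has served at least the amount offered in that slot. A server is \textit{exact} if, in addition, it never serves more than is offered. Its cumulative input and output then satisfy Lindley's formula
\begin{equation}
\label{eq:lindley}
\mathrm{Out}(0,t)=\min_{0\leq s\leq t}\big(\mathrm{In}(0,s)+S(s,t)\big).
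\end{equation}
Our stability hypothesis is the following.
\begin{itemize}
\item[$(H_3)$] At each server, the total mean arrival rate is smaller than the mean service rate. Flow~1, the flow of interest, has a positive mean rate.
\end{itemize}

Let $D_1$ be the departure process of flow 1, and $Q(t,T)=A_1(0,t)-D_1(0,t+T)$. The backlog of flow 1 is $q(t)=Q(t,0)$, and its virtual delay satisfies $d(t)>T$ if and only if $Q(t,T)>0$. The \textit{decay rates} under a coupling $\p$ are
\[
\gamma_q(\p)=\liminf_{b\to\infty}\frac{-1}{b}\ln\sup_t\p(Q(t,0)>b),\qquad
\gamma_d(\p)=\liminf_{T\to\infty}\frac{-1}{T}\ln\sup_t\p(Q(t,T)>0).
\]

For $\theta>0$ and a positive vector $x$, we abbreviate
\[
\lambda_h=x_h\Lambda_h(\theta/x_h)\qquad\text{and}\qquad g_j=\sum_{h\in H_j}\lambda_h.
\]
As a function of $\theta$, $g_j$ is convex and vanishes at 0, where its derivative is negative by $(H_3)$. Thus $g_j<0$ for small $\theta>0$. Moreover, if $g_j\leq0$ at some $\theta>0$, then $g_j<0$ on $(0,\theta)$.

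\section{A Worst-Case Coupling}
\label{sec:coupling}

In this section, we construct the coupling behind all our lower bounds. No network is involved, and only $(H_1)$ is needed.

\begin{definition}
A coupling is \textit{$\kappa$-independent} if, for any choice of at most $\kappa$ slots for each source, the $N$ vectors of selected increments are mutually independent.
\end{definition}
The slots may lie anywhere in time. Every coupling is 0-independent. Under a 1-independent coupling, the covariances between distinct sources vanish at all lags.

A \textit{trajectory on $[0,T]$} is an array $(V_h(0,t))_{h\in H,\,0\leq t\leq T}$. For a set $B$ of trajectories, $B^r$ denotes the set of trajectories at distance less than $r$ from $B$ in the supremum norm.

\begin{theorem}[Worst-case coupling]
\label{th:universal}
Assume $(H_1)$. Let $\kappa=0$, or let $\kappa\in\N$ be arbitrary if all sources are finite. There exist a constant $C$ and a jointly stationary, ergodic, $\kappa$-independent, strong $G$-coupling $\p^*$ with the following property. For all integers $r\geq2$ and $T\leq r^2$, and every Borel set $B$ of trajectories on $[0,T]$ whose values are smaller than $r^2$,
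\[
\sup_{\p\in\CG}\p(B)\leq r^{Cr}\,\p^*(B^r).
\]
\end{theorem}

To interpret this, consider a deviation of size and duration of order $b$, with probability $e^{-\Theta(b)}$. One can take $r$ of order $\sqrt b$. Then the displacement $r$ and the exponent $Cr\ln r$ are both $o(b)$.

The proof has three steps. We first align one rare event per source, then embed countably many such alignments in one stationary process, and finally choose the events. In the later sections, $\p^*$ is the coupling of Theorem~\ref{th:universal} for any permitted $\kappa$.

\subsection{Aligning and hiding rare events}

The first lemma attains \eqref{eq:frechet} up to a constant. As in Shearer's construction for the local lemma \cite{Shearer85}, we prescribe all joint moments and recover the law by inclusion--exclusion, but we choose different moments. For the 5-cycle with equal marginals, a law of this kind is given in \cite[Example~2.7]{PRW15}.

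\begin{lemma}[Triggers]
\label{lem:trigger}
For every $w\in[0,1]^H$ there is a random vector $\xi\in\{0,1\}^H$ such that
\[
\p(\xi_h=1)=w_h/N,\qquad \p(\forall h,\ \xi_h=1)=N^{-N}M_G(w),
\]
and any two disjoint families of coordinates with no edge between them are independent.
\end{lemma}
\begin{proof}
For $U\subseteq H$, define
\[
f(U)=N^{-|U|}\min_{I\subseteq U\text{ stable}}\ \prod_{h\in I}w_h,\qquad
\mu(U)=\sum_{U'\supseteq U}(-1)^{|U'\setminus U|}f(U').
\]
We have $f(\emptyset)=1$, and $f(U\cup\{h\})\leq f(U)/N$ for $h\notin U$. Fix $U$, and let $c_k$ be the sum of $f(U')$ over all $U'\supseteq U$ with $|U'\setminus U|=k$. Summing over these $U'$,
\[
(k+1)c_{k+1}=\sum_{U'}\sum_{h\notin U'}f(U'\cup\{h\})\leq c_k.
\]
Thus $\mu(U)=c_0-c_1+c_2-\cdots\geq0$. By M\"obius inversion, $\sum_{U'\supseteq U}\mu(U')=f(U)$. So $\mu$ is a probability distribution, and the indicator vector $\xi$ of a set drawn from it satisfies $\E[\prod_{h\in U}\xi_h]=f(U)$. This gives both formulas.

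If $U$ and $U'$ are disjoint and not joined by an edge, the stable subsets of $U\cup U'$ are the unions of a stable subset of $U$ and one of $U'$. Hence $f(U\cup U')=f(U)f(U')$, and likewise for all subsets of $U$ and $U'$. Independence follows, because the monomials span all functions of binary variables.
\end{proof}

The second lemma is needed only for $\kappa\geq1$. It boosts a rare event without changing any marginal of order $\kappa$. Its proof, in Appendix~\ref{app:hide}, uses the familiar duality between limited independence and polynomials of low degree, see for instance \cite{BGP12}.

\begin{lemma}[Hiding]
\label{lem:hide}
Let $\Sigma$ be finite, and let $\nu$ be a law on $\Sigma^k$ under which each letter has probability at least $\delta^2$ at each position, given all other positions. For every non-empty $E\subseteq\Sigma^k$ there is a law $\nu'$ with the same marginals as $\nu$ on all sets of at most $\kappa$ positions, such that
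\begin{equation}
\label{eq:hide}
\nu'(E)\geq\Big(\frac{\delta^2}{3k}\Big)^{\kappa}\qquad\text{and}\qquad\nu'\leq\frac{3}{\nu(E)}\,\nu.
\end{equation}
\end{lemma}
For $\kappa=0$, the law $\nu'=\nu(\cdot\mid E)$ satisfies \eqref{eq:hide} on any probability space, provided $\nu(E)>0$.

\subsection{A stationary embedding of all time scales}

A common random time shift is the usual way to make a construction stationary. It is not available here, because it would create dependence between non-adjacent sources. Instead, each source picks its own time windows, and we pay a polynomial factor for the event that all picks coincide. Multi-scale constructions of stationary processes with hidden dependence have been used for other purposes, for example in \cite{BP09}.

\begin{proposition}
\label{prop:embed}
Let the sources and $\kappa$ be as in Theorem~\ref{th:universal}. For each $h\in H$ and $k\geq1$, let $E_{h,k}$ be an event determined by $v_{h,1},\ldots,v_{h,k}$, with probability $w_{h,k}$. There is a jointly stationary, ergodic, $\kappa$-independent, strong $G$-coupling under which, for all $k\geq1$,
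\[
\p\Big(\bigcap_{h\in H}E_{h,k}\Big)\geq c\,k^{-(\kappa+3)N}M_G\big((w_{h,k})_{h\in H}\big),
\]
where $c>0$ depends only on $N$, $\delta$ and $\kappa$.
\end{proposition}
\begin{proof}
We start from mutually independent versions of the sources, including their modulating chains, and modify them. The labels, trigger vectors and uniform variables below are independent of each other and of these versions.

\textit{Windows.} Draw i.i.d.\ labels $L_{h,t}\in\N$, for $h\in H$ and $t\in\Z$, with $\p(L_{h,t}=k)=1/(20k^3)$ for $k\geq1$ and the remaining mass at 0. A label $L_{h,t}=k\geq1$ claims the window $\{t,\ldots,t+k+1\}$ of source $h$, whose \textit{interior} is $\{t+1,\ldots,t+k\}$. The window is \textit{accepted} unless it meets another window of the same source with a label $k'\geq k$. The accepted windows of a source are disjoint. A window with label $k'\geq k$ can meet the given one from at most $k+k'+3\leq5k'$ starting points, and $\sum_{k'\geq1}5k'/(20k'^3)<1/2$. Therefore
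\begin{equation}
\label{eq:accept}
\p(L_{h,0}=k\text{ and this window is accepted})\geq\frac1{40k^3}.
\end{equation}

\textit{Triggers.} For each $t\in\Z$ and $k\geq1$, draw a vector $\xi^{t,k}$ from Lemma~\ref{lem:trigger}, applied to $(\delta^2w_{h,k}/4)_{h\in H}$. Let $\varepsilon_{h,k}=\delta^2w_{h,k}/(4N)$ be the probability that $\xi_h^{t,k}=1$.

\textit{Resampling.} Consider an accepted window of source $h$ with start $t$ and label $k$. If $w_{h,k}=0$, we leave it unchanged. Otherwise, let $\nu$ be the conditional law of the states and increments in its interior, given the boundary states $y_0$ and $y_{k+1}$ at times $t$ and $t+k+1$. If $P$ is the transition matrix and $\varpi$ the stationary distribution, the density of $\nu$ with respect to the stationary law of $k$ slots is
\[
\frac{P(y_0,y_1)P(y_k,y_{k+1})}{\varpi(y_1)P^{k+1}(y_0,y_{k+1})}\geq\delta^2.
\]
Hence $\nu(E_{h,k})\geq\delta^2w_{h,k}$, where the event is shifted to the window. Given all other states, the state at position $i$ equals $y$ with probability $P(y_{i-1},y)P(y,y_{i+1})/P^2(y_{i-1},y_{i+1})\geq\delta^2$. So Lemma~\ref{lem:hide}, or conditioning if $\kappa=0$, provides a law $\nu'$ satisfying \eqref{eq:hide} for $E=E_{h,k}$. Since $\varepsilon_{h,k}\nu'\leq\nu$,
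\[
\nu''=\frac{\nu-\varepsilon_{h,k}\nu'}{1-\varepsilon_{h,k}}
\]
is a law as well. Using a uniform variable $U_{h,t}$, we redraw the interior from $\nu'$ if $\xi_h^{t,k}=1$, and from $\nu''$ otherwise. This completes the construction.

\textit{Marginal laws.} Fix $h$ and condition on its labels. The triggers of source $h$ are independent across windows, and $\varepsilon_{h,k}\nu'+(1-\varepsilon_{h,k})\nu''=\nu$. So, given the source outside the interiors, these are redrawn independently, each from its law $\nu$. By the Markov property, this is also their conditional law before the modification. The law of the source is thus unchanged on each finite time interval whose ends lie outside the interiors, and these intervals exhaust $\Z$.

\textit{Dependency graph.} The modified source $h$ is a function of variables private to $h$ and of $(\xi_h^{t,k})_{t,k}$. The trigger vectors are independent, and each has the independence property of Lemma~\ref{lem:trigger}. Hence we have a strong $G$-coupling.

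\textit{Stationarity and ergodicity.} The original sources are independent and mixing, and the auxiliary variables are i.i.d.\ in $t$. Together they form a stationary mixing process. The modification is measurable and commutes with the time shift, so its result is stationary and ergodic.

\textit{$\kappa$-independence.} Condition on all labels and all triggers. The sources are then independent. Both $\nu'$ and $\nu''$ agree with $\nu$ on any $\kappa$ positions, for all boundary states. So the conditional law of any $\kappa$ slots of a source is their original law. The selected vectors therefore have a product law that does not depend on the conditioning.

\textit{Lower bound.} We may assume that all $w_{h,k}$ are positive, as $M_G$ vanishes otherwise. All events $E_{h,k}$ occur if each source has an accepted window with start 0 and label $k$, all coordinates of $\xi^{0,k}$ equal 1, and each redrawn interior falls in $E_{h,k}$. By \eqref{eq:accept}, Lemma~\ref{lem:trigger} and \eqref{eq:hide}, this has probability at least
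\[
\Big(\frac1{40k^3}\Big)^N\cdot\Big(\frac{\delta^2}{4N}\Big)^NM_G\big((w_{h,k})_h\big)\cdot\Big(\frac{\delta^2}{3k}\Big)^{\kappa N}.\qedhere
\]
\end{proof}

\subsection{Choice of the events}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
For $r\geq2$, the \textit{$r$-type} of source $h$ is the sequence $\min(\lfloor V_h(0,t)/r\rfloor,r)$, $1\leq t\leq r^2$. It is non-decreasing, so it is determined by when, if ever, it first reaches each of the levels $1,\ldots,r$. There are thus at most $(r^2+1)^r\leq r^{3r}$ types. An \textit{$r$-cell} is an event that prescribes the $r$-type of each source. The $r$-cells form a partition with at most $r^{3rN}$ parts.

List all cells by increasing $r$, and assign the index $k=(i+1)^2$ to the $i$-th one. For an $r$-cell, $r-1\leq i\leq r^{3rN+1}$, and so $r^2\leq k\leq r^{6rN+4}$. The cell with index $k$ is therefore of the form $\bigcap_hE_{h,k}$, where $E_{h,k}$ is determined by the first $k$ slots of source $h$. For the unused indices, take sure events. Let $\p^*$ be the coupling of Proposition~\ref{prop:embed} for these events.

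For every $\p\in\CG$ and every $r$-cell $F$ with index $k$, Equation~\eqref{eq:frechet} gives
\[
\p(F)\leq M_G\big((w_{h,k})_h\big)\leq c^{-1}k^{(\kappa+3)N}\p^*(F)\leq r^{Cr}\p^*(F),
\]
where $C$ depends only on $N$, $\delta$ and $\kappa$. The trajectories in $B$ have values below $r^2$, so their types stay below $r$ on $[0,T]$. Hence each $r$-cell that meets $B$ is contained in $B^r$. Summing over these cells proves the theorem.
\end{proof}

\section{Tree Network Analysis under Partial Dependence}
\label{sec:tree}

In this section, each server $j<n$ has a unique successor $j^\bu$, all paths follow the successor relation, and flow 1 ends at the root $n$. We put $n^\bu=n+1$.

\subsection{Exact decay rates}

Define the \textit{PMOO sample-path bound}
\begin{equation}
\label{eq:pmoo}
\widehat Q(t,T)=\max\Big[A_1(t_{\pi_1(1)},t)+\sum_{i=2}^mA_i(t_{\pi_i(1)},t_{\pi_i(\ell_i)^\bu})-\sum_{j=1}^nS_j(t_j,t_{j^\bu})\Big],
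\end{equation}
where the maximum runs over integers $0\leq t_j\leq t_{j^\bu}$ with $t_{n+1}=t+T$ and $t_{\pi_1(1)}\leq t$. By the end-to-end server of \cite[Theorem~6]{BNS}, for work-conserving servers and any multiplexing,
\begin{equation}
\label{eq:samplepath}
Q(t,T)\leq\max(0,\widehat Q(t,T)).
\end{equation}
The backlog and delay bounds of \cite{BNS} are tail bounds for $\widehat Q$. We write $\widehat\gamma_q$ and $\widehat\gamma_d$ for the decay rates with $\widehat Q$ in place of $Q$.

Call $(\theta,x)$ \textit{admissible} if $\theta>0$, the vector $x\in\STAB(G)$ is positive, and $g_j<0$ for all $j$. With the H\"older exponents $p_h=1/x_h$, the last condition reads $\sum_{i\in j}\rho_{A_i}(p_{A_i}\theta)<\rho_{S_j}(p_{S_j}\theta)$. The smallest residual rate on the path of flow 1 is
\[
R(\theta,x)=\min_{j\in\pi_1}\Big(\rho_{S_j}(p_{S_j}\theta)-\sum_{1\neq i\in j}\rho_{A_i}(p_{A_i}\theta)\Big)=\min_{j\in\pi_1}\frac{\lambda_{A_1}-g_j}{\theta}.
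\]
Taking suprema over the admissible pairs, we define
\[
\Gamma_q=\sup\theta\qquad\text{and}\qquad\Gamma_d=\sup\theta R(\theta,x).
\]
Both lie in $(0,\infty]$. One part of our result needs a further hypothesis.
\begin{itemize}
\item[$(H_4)$] At each server, the sum of the peak increments of the flows other than flow 1 is at most the smallest possible service increment.
\end{itemize}

\begin{theorem}[Worst-case decay rates]
\label{th:tree}
Consider a tree network satisfying $(H_1)$--$(H_3)$, and any graph $G$.
\begin{enumerate}
\item For every $\p\in\CG$ and any multiplexing, $\gamma_q(\p)\geq\widehat\gamma_q(\p)\geq\Gamma_q$ and $\gamma_d(\p)\geq\widehat\gamma_d(\p)\geq\Gamma_d$.
\item We have $\widehat\gamma_q(\p^*)=\Gamma_q$ and $\widehat\gamma_d(\p^*)=\Gamma_d$.
\item If $(H_4)$ holds, the servers are exact and flow 1 has the lowest priority, then $\gamma_q(\p^*)=\Gamma_q$ and $\gamma_d(\p^*)=\Gamma_d$.
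\item If all flows end at the root and the servers are exact, then for any multiplexing the decay rate of the total backlog of the network has the minimum $\Gamma_q$ over $\CG$, attained at $\p^*$.
\end{enumerate}
\end{theorem}

\begin{example}
In the interleaved tandem of \cite{BNS}, flows 1, 2 and 3 have the paths $\langle1,2,3\rangle$, $\langle1,2\rangle$ and $\langle2,3\rangle$. In the MMOO experiment there, the peak rates are $1.4$ and the server rates are $2.5$, $3$ and $2$, so $(H_4)$ holds. It also holds in the other two MMOO experiments on trees in that paper.

Suppose that flows 2 and 3 are independent, but flow 1 may depend on both. The analysis of \cite{BNS} requires $x_{A_1}+x_{A_2}+x_{A_3}=1$. Replacing this with $x_{A_1}+x_{A_2}\leq1$ and $x_{A_1}+x_{A_3}\leq1$ gives the exact worst-case decay rates of backlog and delay under blind multiplexing. These rates stay the same if the three flows are also known to be jointly stationary, ergodic and $10^6$-independent.
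\end{example}

\subsection{Performance bounds}

\begin{proof}[Proof of Theorem~\ref{th:tree}, part 1]
The first inequality of each chain follows from \eqref{eq:samplepath}. For the second, we follow the calculation of \cite{BNS}, with Lemma~\ref{lem:holder} in place of their Lemma~4. Let $(\theta,x)$ be admissible, and set $u_j=t_{j^\bu}-t_j$. Each source appears in \eqref{eq:pmoo} with exactly one interval. Its length is $u_j$ for $S_j$, $\sum_{j\in\pi_i}u_j$ for $A_i$ with $i\geq2$, and $\sum_{j\in\pi_1}u_j-T\geq0$ for $A_1$. The union and Chernoff bounds, Lemma~\ref{lem:holder} and \eqref{eq:sigmarho} give
\begin{align*}
\p(\widehat Q(t,T)>b)&\leq C_1e^{-\theta b}\sum_{\substack{u\in\N^n\\ \sum_{j\in\pi_1}u_j\geq T}}\exp\Big(\sum_{j=1}^ng_ju_j-\lambda_{A_1}T\Big)\\
&\leq C_2(T+1)^n\,e^{-\theta b-\theta R(\theta,x)T},
\end{align*}
where the second line uses $g_j<0$ for all $j$. The constants do not depend on $t$, $T$, $b$ or $\p$.
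\end{proof}

\subsection{Matching lower bounds}

We treat both metrics together. Let $(\beta,\tau)=(1,0)$ for the backlog and $(\beta,\tau)=(0,1)$ for the delay, so that the rate in question is $\Gamma=\sup\theta(\beta+\tau R(\theta,x))$.

A \textit{scenario} consists of durations $u\in(0,\infty)^n$ with $\sum_{j\in\pi_1}u_j>\tau$, and of slopes $(a_h)_{h\in H}$ with $\Lambda_h^*(a_h)<\infty$. It assigns to the sources the positive lengths
\[
T_{S_j}=u_j,\qquad T_{A_i}=\sum_{j\in\pi_i}u_j\quad(i\geq2),\qquad T_{A_1}=\sum_{j\in\pi_1}u_j-\tau.
\]
Its \textit{gain} is $\sum_hT_ha_h$, and its \textit{cost} is $\max_{I\text{ stable}}\sum_{h\in I}T_h\Lambda_h^*(a_h)$. In other words, only the most expensive stable set pays for its deviations. The reciprocal H\"older exponents appear as Lagrange multipliers when the cost is minimized.

\begin{lemma}[Duality]
\label{lem:dual}
For every real number $\gamma>\Gamma$, some scenario has gain larger than $\beta$ and cost smaller than $\gamma$.
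\end{lemma}
\begin{proof}
We first show the following. Let $\theta>0$, let $x\in\STAB(G)$ be positive, and let $\gamma'\in\R$. If all scenarios satisfy
\begin{equation}
\label{eq:cert}
\sum_{h\in H}T_h\big(\theta a_h-x_h\Lambda_h^*(a_h)\big)\leq\theta\beta-\gamma',
\end{equation}
then
\begin{equation}
\label{eq:concl}
g_j\leq0\ \text{ for all }j\qquad\text{and}\qquad\Gamma\geq\theta(\beta+\tau R(\theta,x))\geq\gamma'.
\end{equation}
Indeed, the supremum of \eqref{eq:cert} over the slopes gives $\sum_hT_h\lambda_h\leq\theta\beta-\gamma'$. So all $\lambda_h$ are finite, and
\[
\sum_{j=1}^ng_ju_j-\tau\lambda_{A_1}\leq\theta\beta-\gamma'
\]
for all permitted $u$. Letting $u_j\to\infty$ shows $g_j\leq0$. Letting $u$ tend to $\tau$ times the $j$-th unit vector, for each $j\in\pi_1$, shows $\gamma'\leq\theta(\beta+\tau R(\theta,x))$. By the last remark of Subsection~\ref{sec:networks}, $(\theta',x)$ is admissible for all $\theta'\in(0,\theta)$. Letting $\theta'\to\theta$ proves \eqref{eq:concl}.

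Now suppose that the lemma fails for $\gamma$. Use the variables $u$ and $y_h=T_ha_h$. Each $T_h$ is affine in $u$, and the perspective function $T_h\Lambda_h^*(y_h/T_h)$ is jointly convex. Hence the scenarios form a convex set, on which the convex inequalities
\[
\beta-\sum_hy_h<0,\qquad\sum_{h\in I}T_h\Lambda_h^*(y_h/T_h)-\gamma<0\quad(I\text{ stable})
\]
have no common solution. By the convex theorem of the alternative \cite[Theorem~21.1]{Rock70}, a combination of their left-hand sides with non-negative coefficients $\theta_1$ and $(\mu_I)$, not all zero, is non-negative on all scenarios.

If all $\mu_I$ vanish, every gain is at most $\beta$. Then \eqref{eq:cert} holds for every $\theta>0$, with $x_h=1/N$ and $\gamma'=0$. From $g_j\leq0$ we get $R(\theta,x)\geq\lambda_{A_1}/\theta\geq\Lambda_{A_1}'(0)>0$. So \eqref{eq:concl} gives $\Gamma=\infty$, which contradicts $\gamma>\Gamma$.

Otherwise, normalize $\sum_I\mu_I=1$ and set $x^0=\sum_I\mu_I\mathbf 1_I$. Then \eqref{eq:cert} holds with $\theta_1$, $x^0$ and $\gamma$. Choosing $a_h=\Lambda_h'(0)$ shows that $\theta_1>0$, since $\gamma>0$. For $\epsilon\in(0,1)$, put
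\[
\theta=(1-\epsilon)\theta_1,\qquad x_h=(1-\epsilon)x_h^0+\epsilon/N,\qquad\gamma'=(1-\epsilon)\gamma.
\]
The vector $x$ is positive and lies in $\STAB(G)$, and \eqref{eq:cert} still holds because $\Lambda_h^*\geq0$. Thus $\Gamma\geq(1-\epsilon)\gamma$ for all $\epsilon$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tree}, parts 2 to 4]
\textit{Part 2.} By part 1, we may assume $\Gamma<\infty$. Fix $\gamma>\Gamma$, a scenario from Lemma~\ref{lem:dual}, and $\eta>0$ such that its gain exceeds $\beta+N\eta$. For a large integer $z$, set
\[
t_{n+1}=\sum_{j=1}^n\lceil zu_j\rceil,\qquad t_j=t_{j^\bu}-\lceil zu_j\rceil,\qquad t=t_{n+1}-\tau z,\qquad r=\lceil z^{3/4}\rceil.
\]
These times are permitted in $\widehat Q(t,\tau z)$, and the interval of source $h$ in \eqref{eq:pmoo} has length $zT_h+O(1)$.

Let $E_h$ be the event that $X_h$ over this interval is within $\eta z$ of $zT_ha_h$, and that $V_h(0,t_{n+1})<r^2$. By $(H_2)$ and the Chernoff bound, the second condition fails with probability $e^{-\Omega(z^{3/2})}$. With \eqref{eq:ge}, it follows that $E_h$ has probability at least $\exp(-zT_h\Lambda_h^*(a_h)-o(z))$.

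Let $B=\bigcap_hE_h$. Proposition~\ref{prop:embed}, used with $\kappa=0$ and $k=t_{n+1}$, gives a coupling in $\CG$ under which $B$ has probability at least $e^{-\gamma z-o(z)}$. Since $t_{n+1}\leq r^2$ and $r\ln r=o(z)$, Theorem~\ref{th:universal} yields $\p^*(B^r)\geq e^{-\gamma z-o(z)}$. On $B^r$, for large $z$,
\[
\widehat Q(t,\tau z)\geq z\sum_hT_ha_h-N(\eta z+2r)>\beta z.
\]
So the decay rate under $\p^*$ is at most $\gamma$, and we let $\gamma$ decrease to $\Gamma$.

\textit{Part 3.} By $(H_4)$ and induction over the servers, the cross-flows are never queued. At server $j$, flow 1 therefore sees an exact server with the non-negative service process $S'_j=S_j-\sum_{1\neq i\in j}A_i$. By \eqref{eq:lindley}, all times permitted in \eqref{eq:pmoo} satisfy
\[
D_1(0,t+T)\leq A_1(0,t_{\pi_1(1)})+\sum_{j\in\pi_1}S'_j(t_j,t_{j^\bu}).
\]
By additivity, the bracket in \eqref{eq:pmoo} equals $A_1(t_{\pi_1(1)},t)-\sum_{j=1}^nS'_j(t_j,t_{j^\bu})$, which is thus at most $Q(t,T)$. So $\widehat Q\leq Q$, and parts 1 and 2 conclude.

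\textit{Part 4.} The input of a server consists of the flows starting there and the entire outputs of its predecessors. Applying \eqref{eq:lindley} recursively, the output of the root up to time $t_{n+1}=t$ is
\[
\min_{0\leq t_j\leq t_{j^\bu}}\Big[\sum_{i=1}^mA_i(0,t_{\pi_i(1)})+\sum_{j=1}^nS_j(t_j,t_{j^\bu})\Big].
\]
Subtracting this from $\sum_iA_i(0,t)$ shows that the total backlog equals $\widehat Q(t,0)$.
\end{proof}

\subsection{Case study: how far the state-of-the-art bound can be improved}
\label{sec:case}

Consider $m$ identically distributed flows satisfying $(H_1)$--$(H_3)$ at one exact server of constant rate $C_0$. Let $G$ be a graph on the flows; the server is an additional isolated vertex. By part 4 of Theorem~\ref{th:tree}, $\Gamma_q$ is the worst-case decay rate of the total backlog. Write $\Lambda$ for the common function $\Lambda_{A_i}$. The decay rate for independent flows is $\theta_0=\sup\{\theta>0\mid m\Lambda(\theta)<C_0\theta\}$, which we assume to be finite.

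Let $\alpha(G)$ be the stability number, that is, the largest size of a stable set. Let $\chi_f(G)$ be the fractional chromatic number, so that $1/\chi_f(G)$ is the largest $s$ with $(s,\ldots,s)\in\STAB(G)$.

\begin{corollary}
\label{cor:single}
In this setting,
\[
\frac{\theta_0}{\chi_f(G)}\leq\Gamma_q\leq\frac{\alpha(G)}{m}\,\theta_0,
\]
with equality on both sides if $G$ is vertex-transitive. If $G$ is connected, the exponents allowed in \cite{BNS} give the rate $\theta_0/m$.
\end{corollary}
\begin{proof}
The choice $x_{A_i}=1/\chi_f(G)$ gives the lower bound. For an admissible pair, let $s=\sum_ix_{A_i}\leq\alpha(G)$. By Jensen's inequality,
\[
s\Lambda(m\theta/s)\leq\sum_ix_{A_i}\Lambda(\theta/x_{A_i})<C_0\theta,
\]
so $\theta\leq s\theta_0/m$. Vertex-transitive graphs satisfy $\chi_f(G)=m/\alpha(G)$. For connected $G$, the exponents of \cite{BNS} have $s=1$, and $x_{A_i}=1/m$ attains $\theta_0/m$.
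\end{proof}

\begin{example}
For exponential increments of mean 1 and $C_0=2m$, we have $\Lambda(\theta)=-\ln(1-\theta)$ and $\theta_0\approx0.797$. On a ring of 20 flows, \cite{BNS} gives the rate $0.040$, and the exact worst case is $0.398$.

For the complete graph, no improvement is possible. In particular, $m$ identically distributed MMOO flows can be $\kappa$-independent and still have the decay rate $\theta_0/m$, which is that of $m$ copies of one and the same flow.
\end{example}

\begin{corollary}
\label{cor:hard}
For i.i.d.\ exponential increments of mean 1 and $C_0=2m$, and every $\epsilon>0$, it is NP-hard to compute from $G$ a number between $\Gamma_q/m^{1-\epsilon}$ and $\Gamma_q$.
\end{corollary}
\begin{proof}
Admissibility requires $x_{A_i}>\theta$ for all $i$. Decreasing the entries of a vector to non-negative values keeps it in $\STAB(G)$, so $\Gamma_q\leq1/\chi_f(G)$. Corollary~\ref{cor:single} gives $\Gamma_q\geq3/(4\chi_f(G))$. The chromatic number lies between $\chi_f(G)$ and $(1+\ln m)\chi_f(G)$ \cite{Lovasz75}, and it is NP-hard to approximate within $m^{1-\epsilon'}$ for every $\epsilon'>0$ \cite{Zuck07}.
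\end{proof}

The case study also explains why $\p^*$ could not be built from shared causes. Suppose the flows are functions of independent random elements, each of which is used only by a clique of $G$. If $G$ is triangle-free, each element is used by at most two flows. Finner's inequality \cite{Finner92} then gives the conclusion of Lemma~\ref{lem:holder} with all $x_{A_i}=1/2$, and the decay rate is at least $\theta_0/2$. However, there are triangle-free graphs with arbitrarily small $\alpha(G)/m$ \cite{Erdos59}, and hence with arbitrarily small $\Gamma_q/\theta_0$.

\section{Feedforward Networks with Static Priorities}
\label{sec:ff}

Without $(H_4)$, or beyond trees, we have in general no formula for the true worst-case decay rate. For the backlog under static priorities, we can nevertheless name a coupling that attains it.

\subsection{The worst case does not depend on the network}

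\begin{theorem}
\label{th:ff}
Consider a feedforward network satisfying $(H_1)$--$(H_3)$, in which each server is exact and serves its flows in a fixed order of priority. Then $\gamma_q(\p^*)=\min_{\p\in\CG}\gamma_q(\p)$.
\end{theorem}

Recall that $\p^*$ depends only on the sources, $G$ and $\kappa$. It is thus a worst case for all routings, all priority orders and all flows of interest covered by the theorem simultaneously. We need two routine facts, proved in Appendix~\ref{app:forget}.

\begin{lemma}
\label{lem:forget}
In the setting of Theorem~\ref{th:ff}, there are constants $K,c>0$ such that:
\begin{enumerate}
\item for every $t$, the backlog $q(t)$ is a $K$-Lipschitz function of the trajectory on $[0,t]$;
\item under every coupling, and for all integers $\Delta\geq1$ and $t\geq n\Delta$, emptying the network at time $t-n\Delta$ changes $q(t)$ with probability at most $Ke^{-c\Delta}$.
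\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:ff}]
Let $\p\in\CG$, $\Delta=\lceil b^{5/4}\rceil$ and $r=\lceil b^{3/4}\rceil$. The set $\CG$ is invariant under time shifts, so Lemma~\ref{lem:forget}(2) gives
\[
\sup_t\p(q(t)>b)\leq\sup_{\p'\in\CG}\ \max_{t\leq n\Delta}\p'(q(t)>b)+Ke^{-c\Delta}.
\]
For large $b$ we have $n\Delta\leq r^2$, and the probability that $V_h(0,n\Delta)\geq r^2$ for some $h$ is $e^{-\Omega(b^{3/2})}$. For each $t\leq n\Delta$, apply Theorem~\ref{th:universal} to the trajectories on $[0,t]$ with values below $r^2$ and $q(t)>b$. With Lemma~\ref{lem:forget}(1), we obtain
\[
\sup_t\p(q(t)>b)\leq r^{Cr}\sup_t\p^*(q(t)>b-Kr)+e^{-\Omega(b^{5/4})}.
\]
Since $r\ln r=o(b)$, it follows that $\gamma_q(\p)\geq\gamma_q(\p^*)$.
\end{proof}

\subsection{Discussion}

Hypothesis $(H_4)$ cannot simply be dropped from part 3 of Theorem~\ref{th:tree}, even for independent sources. Let flow 1 send $\epsilon$ per slot to a server of rate 2, shared with a flow that has i.i.d.\ exponential increments of mean 1. Then $q(t)$ is at most $\epsilon$ times the age of the current backlogged period. This age has an exponential tail, uniformly for $\epsilon\leq1/2$. So $\gamma_q\to\infty$ as $\epsilon\to0$, whereas $\Gamma_q\leq1$. By part 2, any such gap arises in the sample-path step \eqref{eq:samplepath}. The union bound, the Chernoff bound and Lemma~\ref{lem:holder} lose nothing in the worst-case exponent.

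Our lower bounds limit what can be deduced from the marginal laws and the graph, together with stationarity, ergodicity and, for finite sources, $\kappa$-independence. Dependencies created inside a given network, for instance by cutting a flow, have more structure, and we make no optimality claim for them. The larger set of exponents is still valid there. In the diamond network of \cite{BNS}, the non-trivial component is a star centred at the cut flow $A_{2''}$. Lemma~\ref{lem:holder} allows one common exponent $p$ for $A_1$, $A_2$ and $S_0$ with $1/p+1/p_{2''}=1$, instead of four reciprocals summing to 1.

\section{Conclusion}

For light-tailed Markov-modulated sources with positive transition probabilities, we have determined how far the decay rates of the partially dependent PMOO analysis can be improved by a better treatment of dependence. The reciprocal H\"older exponents may range over the stable set polytope, and a single stationary coupling shows that the resulting rates are optimal for the PMOO sample-path bound. Under $(H_4)$, and for the total backlog of sink trees, no method using the same information can do better.

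Two questions remain. Our bounds match only on the exponential scale, so the optimal prefactors are unknown. Also, the proof of Theorem~\ref{th:ff} does not cover delays, which are not continuous functions of the trajectory.

\appendix

\section{Proof of Lemma~\ref{lem:hide}}
\label{app:hide}

Let $\mathcal F_\kappa$ be the linear span of the functions on $\Sigma^k$ that depend on at most $\kappa$ positions. Let $\|\cdot\|_1$ be the norm of $L^1(\nu)$, and $K_\kappa=(3k/\delta^2)^\kappa$. We show by induction that
\begin{equation}
\label{eq:norms}
\|f\|_\infty\leq K_\kappa\|f\|_1\qquad\text{for all }f\in\mathcal F_\kappa.
\end{equation}
For $\kappa=0$, the function $f$ is constant. For $\kappa\geq1$, let $f_{i,a}(y)$ be the value of $f$ after position $i$ of $y$ is replaced by the letter $a$. The hypothesis on $\nu$ gives $\|f_{i,a}\|_1\leq\delta^{-2}\|f\|_1$. In the difference $f_{i,a}-f_{i,a'}$, the terms not involving position $i$ cancel, and the others lose one variable. So this difference belongs to $\mathcal F_{\kappa-1}$, and changing one letter changes $f$ by at most $2\delta^{-2}K_{\kappa-1}\|f\|_1$. Some word $y$ has $|f(y)|\leq\|f\|_1$, and every word is reached from it by at most $k$ changes. Thus
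\[
\|f\|_\infty\leq(1+2k\delta^{-2}K_{\kappa-1})\|f\|_1\leq K_\kappa\|f\|_1.
\]

Let $\nu_E=\nu(\cdot\mid E)$. By \eqref{eq:norms}, the functional $f\mapsto\int f\,d\nu_E$ has norm at most $K_\kappa$ on $(\mathcal F_\kappa,\|\cdot\|_1)$. By the Hahn--Banach theorem, there is a function $\varphi$ with $|\varphi|\leq K_\kappa$ and $\int f\,d\nu_E=\int f\varphi\,d\nu$ for all $f\in\mathcal F_\kappa$. Define
\[
\nu'=\Big(1-\frac{\varphi}{K_\kappa}\Big)\nu+\frac1{K_\kappa}\nu_E.
\]
This measure is non-negative, and it has the same integrals as $\nu$ on $\mathcal F_\kappa$, which contains the constants. Hence it is a law with the required marginals. Finally, $\nu'(E)\geq1/K_\kappa$ and $\nu'\leq2\nu+\nu/\nu(E)\leq3\nu/\nu(E)$. \qed

\section{Proof of Lemma~\ref{lem:forget}}
\label{app:forget}

\subsection{Lipschitz continuity}
At each server, the aggregate of the $i$ flows of highest priority satisfies \eqref{eq:lindley}, for every $i$. This formula is Lipschitz in the supremum norm, with a constant independent of $t$. The output of a single flow is the difference of two such aggregates. The claim follows by induction in topological order.

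\subsection{Forgetting the past}
All constants below are uniform over couplings and times. Let $q_j(t)$ be the total content of server $j$, and set $q_{<j}=\sum_{k<j}q_k$ and $X^{(j)}=\sum_{h\in H_j}X_h$. Apply HI with all exponents equal to $N$, together with \eqref{eq:sigmarho} and the fact that $g_j<0$ for small $\theta$. For every small $\theta>0$, this gives constants $K',c'>0$ with
\begin{equation}
\label{eq:drift}
\E[e^{\theta X^{(j)}(s,t)}]\leq K'e^{-c'(t-s)}.
\end{equation}

The input of server $j$ in the slots $s+1,\ldots,t$ is at most $q_{<j}(s)+\sum_{i\in j}A_i(s,t)$. By \eqref{eq:lindley},
\[
e^{\theta q_j(t)}\leq\sum_{s=0}^te^{\theta q_{<j}(s)}e^{\theta X^{(j)}(s,t)}.
\]
The Cauchy--Schwarz inequality, \eqref{eq:drift} and induction on $j$ show that $\sup_t\E[e^{\theta\sum_jq_j(t)}]$ is bounded for small $\theta>0$. If server $j$ is non-empty at all times $s+1,\ldots,s+\Delta$, then
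\[
q_j(s)+q_{<j}(s)+X^{(j)}(s,s+\Delta)>0.
\]
By the Chernoff bound, the Cauchy--Schwarz inequality and \eqref{eq:drift}, this has probability at most $K''e^{-c\Delta}$ for some $K'',c>0$.

Now let $s_j=t-(n-j)\Delta$, and compare the network with a copy that has the same sources but is emptied at time $s_0$. Outside an event of probability $2nK''e^{-c\Delta}$, each server $j$ is empty at some time in $(s_{j-1},s_j]$, in each of the two systems. We claim that, in this case, server $j$ has the same content of each flow in both systems from time $s_j$ on.

Assume this for all earlier servers. Then server $j$ receives the same input in both systems in all slots after $s_{j-1}$. Its total content evolves monotonically in its initial value, so the system with the larger content at time $s_{j-1}$ keeps a content at least as large. When this one is empty, both are, and they agree from then on. This proves the claim. Hence both systems have the same state at time $s_n=t$, and in particular the same backlog $q(t)$. \qed

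\end{document}
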